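# Uniform Improvement on the Fay–Herriot Predictor by Pooling Estimated Variances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Small area predictors that shrink both means and variances are justified by averaging over a distribution of the sampling variances. This paper asks whether pooling the variances can, like pooling the means, reduce the total mean squared error at every parameter value. When the regression coefficients and the model variance are known, the predictor that plugs in the unbiased variance estimates can be uniformly improved by pooling them if and only if there are at least three areas. When all parameters are estimated, an explicit predictor dominates the Fay–Herriot predictor for all fixed means and variances, once the number of areas exceeds an explicit bound. One degree of freedom per area suffices. A further predictor keeps this exact dominance and attains the Bayes risk asymptotically, with no parametric assumption on the random effects or the variances.

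## 1 Introduction

The model of Fay and Herriot (1979) is the standard area-level model of small area estimation; see Rao (2003) for a general account. For direct estimates $y_1,\dots,y_m$ of area means $\xi_1,\dots,\xi_m$, it specifies
$$
y_i\mid\xi_i\sim N(\xi_i,\sigma_i^2),\qquad \xi_i\sim N(z_i^T\beta,\tau^2).
$$
The sampling variances are usually estimated, say from statistics $V_i\sim\sigma_i^2\chi^2_{n_i}$ with few degrees of freedom. The simplest practice is to substitute $s_i=V_i/n_i$ for $\sigma_i^2$, which gives
$$
\hat\xi_i^{FH}=y_i-\frac{s_i}{\hat\tau^2+s_i}(y_i-z_i^T\hat\beta).\tag{1.1}
$$
Wang and Fuller (2003) studied the error of plug-in predictors of this kind.

You and Chapman (2006), Maiti, Ren and Sinha (2014) and Sugasawa, Tamae and Kubokawa (2017) instead gave $\sigma_i^{-2}$ a gamma distribution. For shape $\alpha/2$ and scale $2/\gamma$, Tamae and Kubokawa (2015) approximated the Bayes predictor by the dual shrinkage predictor
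$$
\xi_i^{AB}=y_i-\frac{V_i+\gamma}{V_i+\gamma+(n_i+1+\alpha)\tau^2}(y_i-z_i^T\beta).\tag{1.2}
$$

The two shrinkages in (1.2) rest on different grounds. Shrinking the means is supported by the James–Stein theorem, which needs no prior. Shrinking the variances is supported by an average over the gamma distribution, and it can do harm. For fixed $\gamma>0$, the mean squared error (MSE) of (1.2) has a positive limit as the $\sigma_i^2$ tend to zero, while that of (1.1) tends to zero. We therefore ask whether the benefit of pooling the variances can be obtained without ever doing worse than the plug-in predictor.

The finite-sample dominance results known to us take the direct estimator as the baseline. Berger and Bock (1976) improved on it when the variances are unknown and unequal. For known variances, see Kubokawa and Strawderman (2013) and Tan (2015). Also for known variances, Weinstein, Ma, Brown and Zhang (2018) combined minimaxity with asymptotic optimality relative to a linear oracle. For unknown variances, Jing, Li, Pan and Zhou (2016) and Zhao and Sugasawa (2026) proved asymptotic optimality results, the latter nonparametrically under a precision-weighted loss. None of these works gives a uniform improvement on (1.1) itself.

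In this paper, we answer the question in three steps.

1. For known $\beta$ and $\tau^2$, we find exactly when pooling the variances improves uniformly on plugging in $V_i/c_i$, for divisors $c_i>n_i-2$. For $c_i=n_i$, the critical number of areas is three.
2. When $\beta$ and $\tau^2$ are estimated by the method of Fay and Herriot, we give an explicit predictor that dominates (1.1) for all fixed means and variances.
3. We construct a predictor that dominates (1.1) in the same sense and is asymptotically equivalent to the Bayes predictor.

Several of the tools are classical. The differential inequalities follow Berger (1980) and Das Gupta (1986), who treated estimation of gamma scale parameters. The admissibility proof uses the method of Blyth (1951) in the manner of Brown and Hwang (1982). Corrections inversely proportional to the variance estimates appear in Berger and Bock (1976). Combining estimators through unbiased risk estimates is in the spirit of George (1986) and Leung and Barron (2006).

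Section 2 gives the model and the critical number of areas. Section 3 treats the predictor (1.1), and Section 4 adds asymptotic optimality. Section 5 contains concluding remarks, and the proofs of the theorems are in the Appendix.

## 2 Area-level Model and a Stein Effect in the Variances

### 2.1 Sampling model

Given $\xi=(\xi_1,\dots,\xi_m)^T$ and $\sigma=(\sigma_1,\dots,\sigma_m)^T$, the observations
$$
y_i\sim N(\xi_i,\sigma_i^2),\qquad V_i\sim\sigma_i^2\chi^2_{n_i},\qquad i=1,\dots,m,\tag{2.1}
$$
are mutually independent. Throughout, $1\le\underline n\le n_i\le\bar n$.

For a function $F$ of the data, define
$$
D_iF=\frac{n_i-2}{V_i}F+2\frac{\partial F}{\partial V_i}.
$$
Suppose that $F$ is locally Lipschitz in $V_i$ and that $F/V_i$ and $\partial F/\partial V_i$ are bounded by a polynomial in $V=(V_1,\dots,V_m)$. Integration by parts in $V_i$ gives the identity of Efron and Morris (1976),
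$$
E[D_iF]=E[F]/\sigma_i^2.\tag{2.2}
$$
It also holds conditionally on the other observations.

### 2.2 The critical number of areas

To isolate the effect of pooling the variances, suppose in this subsection that the $\xi_i$ are independent $N(z_i^T\beta,\tau^2)$, with $\beta$ and $\tau^2>0$ known. The $\sigma_i^2$ are fixed and unknown. Let $\mathcal L$ be the class of predictors
$$
y_i-b_i(V)(y_i-z_i^T\beta),\qquad i=1,\dots,m,
$$
where each $b_i$ is any measurable function of all the variance estimates. This class contains (1.2). The total MSE of a member is
$$
\mathrm{MSE}(\sigma,b)=\sum_{i=1}^mE\big[\sigma_i^2(1-b_i)^2+\tau^2b_i^2\big].
$$
Plugging in $V_i/c_i$ for $\sigma_i^2$ corresponds to $b_i=B_i=V_i/(V_i+c_i\tau^2)$.

**Theorem 2.1.** *Let $c_i>\max(0,n_i-2)$ and $\alpha_i=c_i-n_i+2$. The plug-in predictor is admissible in $\mathcal L$ if and only if*
$$
\sum_{i=1}^m\alpha_i\le4.
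$$
*If the sum exceeds $4$, then for every $\sigma$ a strictly smaller total MSE is attained by*
$$
1-\hat b_i=(1-B_i)\Big[1-\varepsilon B_i\omega_i\{n_i-2+2\omega_i(2-3B_i)\}\Big]^{1/2}.\tag{2.3}
$$
*Here the weights $\omega_i\propto B_i^{-2}(1-B_i)^{-1}$ sum to one, and*
$$
0<\varepsilon\le\min\Big\{\frac1{\bar n+2},\ \frac{\sum_j\alpha_j-4}{(\bar n+2)^2}\Big\}.
$$

For the unbiased estimates $V_i/n_i$ we have $\alpha_i=2$, so a uniform improvement exists exactly when $m\ge3$. For the estimates $V_i/(n_i+1)$, which (1.2) shrinks towards $\gamma/\alpha$, it exists exactly when $m\ge2$. In both cases the predictor is admissible in $\mathcal L$ for a single area, so the improvement is due to pooling.

## 3 Improvement on the Fay–Herriot Predictor

We now assume only (2.1), and evaluate a predictor $\delta$ by
$$
R(\delta)=E\big[\|\delta-\xi\|^2\mid\xi,\sigma\big].
$$
An inequality that holds for this risk at every $(\xi,\sigma)$ also holds for the total MSE under any linking model.

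### 3.1 An unbiased estimator of the risk difference

Let $Z=(z_1,\dots,z_m)^T$ have full column rank $p$, where $1\le p<m$, and put $k=m-p$. Define
$$
Q(t)=\min_\beta\sum_{i=1}^m\frac{(y_i-z_i^T\beta)^2}{t+s_i}.
$$
The Fay–Herriot estimator $\hat\tau^2$ is the root of $Q(t)=k$ if $Q(0)>k$, and is zero otherwise. It is continuous in the data, and from now on we denote it by $t$.

Let $\hat\beta$ be the corresponding minimizer, and write
$$
\Omega=\mathrm{diag}(t+s_i),\qquad e=y-Z\hat\beta,\qquad f_i=\frac{s_ie_i}{t+s_i}.
$$
Then $\hat\xi^{FH}=y-f$. Its risk is finite, because $\|f\|^2\le k\max_is_i$.

Call $A=(A_1,\dots,A_m)^T$ *regular* if it is locally Lipschitz in $(y,s)\in\mathbb R^m\times(0,\infty)^m$, and $A_i/s_i$, $\partial A_i/\partial s_i$ and $\partial A_i/\partial y_i$ are bounded in absolute value by a multiple of $1+\sum_js_j$. Statements about derivatives are meant almost everywhere. Write $DA=(D_1A_1,\dots,D_mA_m)^T$.

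For regular $A$, (2.2) and the identity of Stein (1981) give
$$
E[(y_i-\xi_i)D_iA_i]=E[(y_i-\xi_i)A_i]/\sigma_i^2=E[\partial A_i/\partial y_i].\tag{3.1}
$$
Expanding the squared error then yields the following result.

**Proposition 3.1.** *For regular $A$, we have $R(\hat\xi^{FH}-DA)-R(\hat\xi^{FH})=E[\Delta(A)]$, where*
$$
\Delta(A)=2\sum_{i=1}^m\Big(f_iD_iA_i-\frac{\partial A_i}{\partial y_i}\Big)+\|DA\|^2.\tag{3.2}
$$

The statistic $\Delta(A)$ contains no unknown parameter and is convex in $A$.

### 3.2 A dominating predictor

The choice of $A$ is suggested by the estimating equation. Take $A=ae$, and ignore for a moment the derivatives of the scalar $a$ and the dependence of $\hat\beta$ on $s$. Since $Q(t)=k$ when $t>0$, the sum in (3.2) becomes
$$
a\Big\{\sum_i\frac{n_i-2}{n_i}\frac{e_i^2}{t+s_i}-k\Big\}=-2a\sum_i\frac{e_i^2}{n_i(t+s_i)}.
$$
This is negative, and it vanishes in the limit of known variances. It remains to choose $a$ so that the ignored terms cannot cancel it.

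Let $H=Z(Z^TZ)^{-1}Z^T$, $h=\max_iH_{ii}$, $r=(I-H)y$ and $S=\|r\|^2$. We impose the condition
$$
m-p\ \ge\ \bar n+2(p+3)(1+mh)^2\,\bar n/\underline n.\tag{C}
$$
Define the constants
$$
\Lambda=\frac k{\bar n}-1,\qquad J_0=\frac{\underline n\Lambda}{2(p+3)}.
$$
When $t>0$, put
$$
M=\|r\|_\infty+h\sqrt{\frac{S\,\mathrm{tr}\,\Omega}{t}},\qquad J=\frac{M^2}t,\qquad
a=\frac{\Lambda}{(8m+13)^2}\,\frac{(1-J/J_0)_+^2}{S\sum_js_j^{-2}}.\tag{3.3}
$$
When $t=0$, put $a=0$.

**Theorem 3.1.** *Assume* (C). *Then $ae$ is regular and $\Delta(ae)\le-\Lambda a$. The predictor*
$$
\hat\xi_i^{D}=\hat\xi_i^{FH}-D_i(ae_i)
$$
*satisfies $R(\hat\xi^D)<R(\hat\xi^{FH})$ for all $\xi\in\mathbb R^m$ and all $\sigma\in(0,\infty)^m$.*

For a common mean and $n_i\equiv n$, condition (C) reads $m\ge n+33$. When $n_i>2$, the first term of $D_i(ae_i)$ adds $(n_i-2)a/V_i$ to the shrinkage factor. Thus areas with small variance estimates are treated as less precise than they appear, by an amount determined from all the areas.

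## 4 Dominance with Asymptotic Bayes Optimality

The gain guaranteed by Theorem 3.1 is small. On ordinary data, however, it is only polynomially small in $m$. We use it to pay for switching to a much larger correction, at a cost that can be made smaller than any power of $1/m$.

**[1] Candidate corrections.** Call $\psi(w,s,n)$ a *test function* if it is smooth and compactly supported on $\mathbb R\times(0,\infty)\times\{1,\dots,\bar n\}$. Put
$$
A_i^\psi=\psi(r_i,s_i,n_i),\qquad D\psi=\Big(1-\frac2n\Big)\frac\psi s+\frac2n\frac{\partial\psi}{\partial s}.
$$
Fix a countable set $\Psi$ of test functions such that every test function is a $C^1$ limit of members of $\Psi$ supported in a common compact set. Enumerate as $(\psi_l,\kappa_l)$, $l\ge1$, all pairs with $\psi_l\in\Psi$ and $\kappa_l$ a positive rational. The number $\kappa_l$ is the gain per area claimed by the $l$-th candidate.

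Let $K=\log m$. Let $L$ be the largest integer in $[0,K]$ such that, for all $l\le L$, we have $\kappa_l\ge1/K$ and the functions $|\psi_l|$, $|\psi_l|/s$ and $|D\psi_l|$ are at most $K$. Then $L\to\infty$ as $m\to\infty$.

**[2] Regions of acceptance.** Put $\zeta=\exp(-m^{1/8})$ and $\lambda=m^{1/4}$. For $l\le L$, define the set of data points
$$
\mathcal G_l=\big\{\Delta(A^{\psi_l})<-\kappa_lm,\quad\|f\|<K\sqrt m,\quad a>\sqrt\zeta\big\}.
$$
Let $d_l$ be the Euclidean distance to the complement of $\mathcal G_l$ in the coordinates $x=(y,\log s_1,\dots,\log s_m)$. Put
$$
F_l=\min\{1,\ \zeta(e^{\lambda d_l}-1)\}.
$$

**[3] Weights.** Order $\{1,\dots,L\}$ by decreasing $\kappa_l$, breaking ties by the index, and denote this order by $\prec$. With an empty maximum read as zero, put
$$
\chi_l=\max_{j\preceq l}F_j-\max_{j\prec l}F_j,\qquad
A^*=\Big(1-\frac1m\Big)\sum_{l\le L}\chi_lA^{\psi_l}+\frac1m\,ae.
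$$
Define $\hat\xi^*=\hat\xi^{FH}-DA^*$ for $m\ge m_0$, and $\hat\xi^*=\hat\xi^D$ for $m<m_0$. Here $m_0$ is an absolute constant fixed in the proof.

For the asymptotic statement we use the following assumption.

**Assumption (A)**

(A1) The numbers $p$, $\underline n$ and $\bar n$ are fixed, the sequence $z_i$ is bounded, and $m^{-1}Z^TZ$ has a positive definite limit.

(A2) $\xi_i=z_i^T\beta+v_i$, where the pairs $(v_i,\sigma_i^2)$ are independent and identically distributed. Moreover, $E[v_i\mid\sigma_i^2]=0$ and $E[v_i^2+\sigma_i^2+\sigma_i^{-c}]<\infty$ for some $c>0$.

Under (A1), $h=O(1/m)$, so (C) holds for all large $m$. Condition (A2) covers the random dispersion model of Tamae and Kubokawa (2015) with $\alpha>2$. Let $\xi_i^B=E[\xi_i\mid y_i,V_i]$ be the Bayes predictor, computed from the true $\beta$ and the true distribution in (A2).

**Theorem 4.1.**

(i) *Under* (C), *$R(\hat\xi^*)<R(\hat\xi^{FH})$ for all $\xi$ and $\sigma$.*

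(ii) *Under* (A), *as $m\to\infty$,*
$$
\frac1mE\|\hat\xi^*-\xi\|^2-\frac1mE\|\xi^B-\xi\|^2\to0.
$$

To illustrate the size of the gain, take normal random effects, $\tau^2=\sigma_i^2=1$ and $n_i=2$. The proof shows that $t\to t_*$, where
$$
\int_0^\infty\frac{e^{-s}}{t_*+s}\,ds=\frac12,
$$
so that $t_*\approx1.29$. The MSE per area of $\hat\xi^{FH}$ tends to $1+t_*-t_*^2\approx0.63$, while that of $\hat\xi^*$ tends to $0.5$.

## 5 Concluding Remarks

Pooling estimated variances has a Stein effect of its own, which for the usual plug-in predictor begins at three areas. With all parameters estimated, the entire asymptotic benefit of shrinking both means and variances can be obtained while improving on the Fay–Herriot predictor at every parameter value.

These results concern total MSE and give no guarantee for an individual area. The admissibility in Theorem 2.1 is relative to $\mathcal L$, and the constants in (C) have not been optimized. Theorem 4.1 is an existence result: $m_0$ is very large and no rate is claimed. The proof of Theorem 3.1 uses the estimating equation of Fay and Herriot, so other estimators of $\tau^2$ need a separate argument. We have also not determined whether (1.2) with estimated parameters has a uniform dominance property.

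## Appendix

### [1] Proof of Theorem 2.1

By rescaling, take $\tau^2=1$. Put $x_i=V_i/c_i$ and $W_i=1-B_i=1/(1+x_i)$.

*Dominance.* Suppose $\sum_i\alpha_i>4$. Let $U_i=(1+x_i)^3/x_i^2$, $U=\sum_iU_i$ and $F=\varepsilon/U$. Then $\omega_i=U_i/U$ and $x_i\,\partial F/\partial x_i=F\omega_i(2-3B_i)$. Hence
$$
g_i:=c_iD_iF=\frac F{x_i}\{n_i-2+2\omega_i(2-3B_i)\}.
$$
The expression in braces is at most $\bar n+2$ in absolute value, and $F/(x_iW_i^2)=\varepsilon B_i\omega_i$. Thus (2.3) is well defined, and $\hat W_i=1-\hat b_i\ge0$ satisfies $\hat W_i^2=W_i^2-g_i$.

Direct expansion gives
$$
\sigma_i^2(\hat W_i^2-W_i^2)+(1-\hat W_i)^2-(1-W_i)^2=g_i(x_i-\sigma_i^2)+\frac{(W_i-\hat W_i)^2}{W_i}.
$$
By (2.2), $\sigma_i^2E[g_i]=c_iE[F]$. Therefore
$$
\sum_iE[g_i(x_i-\sigma_i^2)]=E\Big[F\sum_i\{-\alpha_i+2\omega_i(2-3B_i)\}\Big]<-\Big(\sum_i\alpha_i-4\Big)E[F].
$$
Since $|W_i-\hat W_i|\le|g_i|/W_i$, we also have
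$$
\sum_i\frac{(W_i-\hat W_i)^2}{W_i}\le\sum_i\frac{g_i^2}{W_i^3}\le(\bar n+2)^2F^2U=(\bar n+2)^2\varepsilon F.
$$
Adding the two bounds proves strict dominance.

*Admissibility.* Suppose $\sum_i\alpha_i\le4$. Let $\eta_i=\sigma_i^{-2}$ and $\pi(d\eta)=\prod_i\eta_i^{\alpha_i/2-1}d\eta_i$. For $N\ge2$, put
$$
\varphi(\eta)=\min\{1,\ (1-\log\|\eta\|/\log N)_+\}.
$$
The prior $\varphi^2\pi$ has finite mass, because every $\alpha_i$ is positive.

Write $E_V$ for the posterior expectation under $\pi$. The posterior density is proportional to $\prod_i\eta_i^{c_i/2}e^{-c_ix_i\eta_i/2}$. Integration by parts gives
$$
E_V[\varphi^2(x_i-\sigma_i^2)]=\frac4{c_i}E_V\Big[\varphi\frac{\partial\varphi}{\partial\eta_i}\Big].
$$
At $b=B_i$, the quadratic $b\mapsto E_V[\varphi^2\{\sigma_i^2(1-b)^2+b^2\}]$ exceeds its minimum by
$$
\frac{\{E_V[\varphi^2(x_i-\sigma_i^2)]\}^2}{(1+x_i)^2E_V[\varphi^2(1+\sigma_i^2)]}\le\frac{16}{c_i^2}E_V\Big[\Big(\frac{\partial\varphi}{\partial\eta_i}\Big)^2\Big],
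$$
where we used the Cauchy–Schwarz inequality. Sum over $i$ and integrate over $V$. Under $\varphi^2\pi$, the Bayes risk of $B$ then exceeds the minimum over $\mathcal L$ by at most
$$
C\int\|\nabla\varphi\|^2d\pi=\frac{C'}{(\log N)^2}\int_1^N\rho^{\sum_i\alpha_i/2-3}d\rho\le\frac{C'}{\log N},
$$
where $C$ and $C'$ do not depend on $N$.

Now suppose $\mathrm{MSE}(\sigma,b)\le\mathrm{MSE}(\sigma,B)$ for all $\sigma$. The midpoint $(b+B)/2$ improves on $B$ by at least $\frac14E\|b-B\|^2$. Hence
$$
\int_{\|\eta\|\le1}E\|b-B\|^2\,d\pi\le\frac{4C'}{\log N}
$$
for every $N$, and so $b=B$ almost everywhere. ∎

### [2] Proof of Theorem 3.1

*Step 1: derivatives.* We work on the open set $\{t>0\}$. Put $u=\Omega^{-1}e$ and $q_i=e_iu_i\ge0$. Then $Z^Tu=0$, $f_i=s_iu_i$ and $\sum_iq_i=k$.

Let $\Pi=Z(Z^T\Omega^{-1}Z)^{-1}Z^T\Omega^{-1}$ and $\bar u=\Pi u$. The matrix $\Pi$ is an orthogonal projection for the inner product defined by $\Omega^{-1}$. Its diagonal entries lie in $[0,1]$ and sum to $p$.

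Implicit differentiation of $Q(t)=k$ gives
$$
\frac{\partial t}{\partial y_i}=\frac{2u_i}{\|u\|^2},\qquad\frac{\partial t}{\partial s_i}=-\frac{u_i^2}{\|u\|^2}.\tag{A.1}
$$
Differentiating $Z^T\Omega^{-1}e=0$ gives $de=(I-\Pi)dy+\Pi(d\Omega)u$. Hence
$$
\frac{\partial e_i}{\partial y_i}=1-\Pi_{ii}+\frac{2\bar u_iu_i}{\|u\|^2},\qquad
\frac{\partial e_i}{\partial s_i}=\Pi_{ii}u_i-\frac{\bar u_iu_i^2}{\|u\|^2}.\tag{A.2}
$$
Since $\bar u^Tu=0$, it follows that $\sum_i\partial e_i/\partial y_i=k$.

*Step 2: bounds.* From $k=u^Tr$ and $k\le\sum_ir_i^2/(t+s_i)$, we get
$$
\|u\|\ge k/\sqrt S,\qquad k(t+\min_js_j)\le S.\tag{A.3}
$$
Because $|H_{ij}|\le h$, every vector $x$ satisfies
$$
\|Hx\|_\infty\le h\|x\|_1\le h\sqrt{\mathrm{tr}\,\Omega}\,\|\Omega^{-1/2}x\|.
$$
Apply this first to $e=r+He$, for which $\|\Omega^{-1/2}e\|=\sqrt k$. Apply it next to $\bar u=H\bar u$, for which $\|\Omega^{-1/2}\bar u\|\le\|\Omega^{-1/2}u\|\le\|u\|/\sqrt t$. Together with (A.3), this gives
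$$
\|e\|_\infty\le M,\qquad\|\bar u\|_\infty/\|u\|^2\le M/k.
$$
In particular, $|u_i|\le M/t$ and $s_iu_i^2\le q_i\le J$. Substitution in (A.2) yields
$$
\sum_i\Big|s_iu_i\frac{\partial e_i}{\partial s_i}\Big|\le(p+1)J,\qquad
\Big|s_i\frac{\partial e_i}{\partial s_i}\Big|\le2M,\qquad
\Big|\frac{\partial e_i}{\partial y_i}\Big|\le1+\frac{2J}k.\tag{A.4}
$$

*Step 3: the linear term.* Put $\nu_i=2/n_i$, so that $s_iD_i=(1-\nu_i)+\nu_is_i\,\partial/\partial s_i$. Write $a=\varepsilon\phi^2/T$, where
$$
\varepsilon=\frac{\Lambda}{(8m+13)^2},\qquad\phi=(1-J/J_0)_+,\qquad T=S\sum_js_j^{-2}.
$$
Introduce the vector field
$$
X=\sum_ie_i\frac\partial{\partial y_i}-\sum_i\nu_iq_is_i\frac\partial{\partial s_i}.
$$
By Step 1, the sum in (3.2) for $A=ae$ equals
$$
\ell=-a\sum_i\nu_iq_i+a\sum_i\nu_is_iu_i\frac{\partial e_i}{\partial s_i}-Xa.\tag{A.5}
$$

The main point is that the cutoff $\phi$ is nondecreasing along $X$, so differentiating it costs nothing. Indeed, $Xr=(I-H)e=r$ and $Xs_i\le0$. By (A.1) and $k\ge t\|u\|^2$,
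$$
Xt=\frac{2k+\sum_i\nu_iq_is_iu_i^2}{\|u\|^2}\ge2t.
$$
Therefore $\|r\|_\infty^2/t$, $S/t$ and $\mathrm{tr}\,\Omega/t=m+\sum_js_j/t$ are all nonincreasing along $X$. Since $J$ is an increasing function of these three ratios, $X\phi\ge0$.

Also,
$$
X\log T=2+\frac{2\sum_i\nu_iq_is_i^{-2}}{\sum_js_j^{-2}}\le2+\frac{4J}{\underline n}.
$$
It follows that $-Xa\le a(2+4J/\underline n)$. Combining this with (A.4) and (A.5), and noting that $a=0$ unless $J<J_0$, we obtain
$$
\ell\le a\Big\{-\frac{2k}{\bar n}+2+\frac{2(p+3)J}{\underline n}\Big\}\le-\Lambda a.
$$

*Step 4: the quadratic term.* On $\{a>0\}$ we have $J<J_0\le k$. Hence $M^2\le kt\le S$ and $S/t\le mJ\le mk$. By (A.1) and (A.3),
$$
\Big|s_i\frac{\partial\log t}{\partial s_i}\Big|\le\frac{q_iS}{tk^2}\le m.
$$
Since
$$
\sqrt J=\|r\|_\infty t^{-1/2}+h\sqrt S\,\Big(\frac mt+\frac{\sum_js_j}{t^2}\Big)^{1/2},\tag{A.6}
$$
we get $|s_i\,\partial\log J/\partial s_i|\le2m+1$, and therefore $|s_i\,\partial\phi/\partial s_i|\le2m+1$. Moreover, $|s_i\,\partial\log T/\partial s_i|\le2$.

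With (A.4) and $0<\nu_i\le2$, these bounds give
$$
\Big|\frac{\partial(ae_i)}{\partial s_i}\Big|\le(4m+6)\frac{\varepsilon\phi M}{Ts_i},\qquad
|D_i(ae_i)|\le(8m+13)\frac{\varepsilon\phi M}{Ts_i}.\tag{A.7}
$$
Since $M^2\sum_is_i^{-2}\le T$, we conclude that $\|D(ae)\|^2\le(8m+13)^2\varepsilon a=\Lambda a$. Thus
$$
\Delta(ae)=2\ell+\|D(ae)\|^2\le-\Lambda a.
$$

*Step 5: regularity.* The function $a$ vanishes near every point where $t=0$. If $r=0$ at that point, then $t=0$ nearby. Otherwise, $J\ge\|r\|_\infty^2/t$ is large at nearby points with $t>0$. Hence $ae$ is locally Lipschitz.

On $\{a>0\}$, (A.3) gives $M/(Ts_i)\le(\min_js_j)^{1/2}$. This bounds $ae_i/s_i$ and, by (A.7), $\partial(ae_i)/\partial s_i$.

On the same set, the derivatives of $\log S$, $\log\|r\|_\infty$ and $\log t$ with respect to $y_i$ are at most $2m/\sqrt S$ in absolute value. By (A.4) and (A.6), $|\partial(ae_i)/\partial y_i|\le C/T\le C\min_js_j$, where $C$ does not depend on the data. So $ae$ is regular.

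*Step 6: strictness.* Take $y$ to be a vertex of the polytope $\{y:Z^Ty=0,\ \|y\|_\infty\le1\}$. At least $k$ of its coordinates equal $\pm1$, so $\|r\|_\infty=1$ and $S\ge k$. Let all $s_i$ be equal and tend to zero. Then $t\to S/k$ and
$$
\sqrt J\to\sqrt{k/S}+h\sqrt{mk}<1+mh\le\sqrt{J_0},
$$
where the last inequality is (C). Thus $a>0$ on a nonempty open set, and $E[a]>0$ for every $(\xi,\sigma)$. Proposition 3.1 completes the proof. ∎

### [3] Proof of Theorem 4.1

*Step 1: dominance.* Put $\chi=\sum_l\chi_l=\max_lF_l\le1$. A weight $\chi_l$ can be positive only on $\mathcal G_l$.

Each $d_l$ is 1-Lipschitz in $x$, so $\|\nabla F_l\|\le\lambda(F_l+\zeta)$. Hence
$$
\Gamma:=\sum_l\|\nabla\chi_l\|\le2K\lambda(\chi+\zeta).
$$
The function $\bar A=\sum_l\chi_lA^{\psi_l}$ is regular, and $\Delta(\bar A)=0$ almost everywhere on $\{\chi=0\}$.

Let $\bar g=\sum_l\chi_lDA^{\psi_l}$. The product rule gives
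$$
D\bar A=\bar g+\rho,\qquad
\sum_i\frac{\partial\bar A_i}{\partial y_i}=\sum_l\chi_l\sum_i\frac{\partial A_i^{\psi_l}}{\partial y_i}+\rho',
$$
where $\|\rho\|\le2K\Gamma$ and $|\rho'|\le K\sqrt m\,\Gamma$. On $\{\chi>0\}$, both $\|f\|$ and $\|\bar g\|$ are at most $K\sqrt m$. Also $\|\bar g\|^2\le\sum_l\chi_l\|DA^{\psi_l}\|^2$. Therefore, on this set,
$$
\begin{aligned}
\Delta(\bar A)&\le\sum_l\chi_l\Delta(A^{\psi_l})+2\rho^T(f+\bar g)+\|\rho\|^2+2|\rho'|\\
&\le-m\sum_l\chi_l\kappa_l+CK^3m^{3/4}(\chi+\zeta),
\end{aligned}
$$
with an absolute constant $C$. On the same set, $\zeta\le\sqrt\zeta\,a$.

Choose $m_0$ so that, for all $m\ge m_0$,
$$
CK^3m^{3/4}\le m^{4/5}\le m/K,\qquad m^{4/5}\sqrt\zeta\le1/(2m^2).
$$
Condition (C) implies $\Lambda\ge1/m$. By the convexity of $\Delta$ and Theorem 3.1,
$$
\Delta(A^*)\le-\Big(1-\frac1m\Big)\sum_l\chi_l(m\kappa_l-m^{4/5})-\frac{\Lambda a}{2m}.\tag{A.8}
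$$
Every term of the sum is nonnegative, and $E[a]>0$. This proves (i) for $m\ge m_0$, and Theorem 3.1 covers $m<m_0$.

*Step 2: typical data.* The difference in (ii) is nonnegative. By (A1) and compactness, it suffices to bound its upper limit along a subsequence on which the empirical distribution of $(z_i,n_i)$ converges. All limits below are taken along such a subsequence.

Let $(z,n)$ have the limiting distribution, independently of a pair $(v,\sigma^2)$ distributed as in (A2). Given these, let $w\sim N(v,\sigma^2)$ and $s\sim\sigma^2\chi_n^2/n$ be independent. Put $w_i=y_i-z_i^T\beta$. Call a deterministic sequence of data sets, one for each $m$, *typical* if the following hold:

- The empirical distribution of $(w_i,s_i,z_i,n_i)$ converges weakly to the distribution of $(w,s,z,n)$.
- $m^{-1}\sum_iw_i^2\to E[w^2]$ and $m^{-1}\sum_is_i=O(1)$.
- $1/\min_is_i$ is bounded by a power of $m$.

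The observed data are typical almost surely. The first two properties follow from the strong law of large numbers. The third follows from the Borel–Cantelli lemma, because $\sup_iE[s_i^{-c'}]<\infty$ for small $c'>0$.

A typical sequence remains typical if each of its terms is moved by a distance of at most one in the coordinates $x$. Indeed, such a move changes $(w_1,\dots,w_m)$ by at most one in norm, changes each $s_i$ by a bounded factor, and moves only boundedly many coordinates by more than any fixed amount.

*Step 3: limits on typical data.* Fix a typical sequence. For $t'>0$ and $b\in\mathbb R^p$,
$$
\frac1m\sum_i\frac{(w_i-z_i^Tb)^2}{t'+s_i}\to E\Big[\frac{w^2}{t'+s}\Big]+b^TE\Big[\frac{zz^T}{t'+s}\Big]b.
$$
The coefficients of this quadratic in $b$ converge locally uniformly in $t'$, and the limiting matrix is positive definite. There is no linear term, because $E[w\mid s,z,n]=0$.

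By Jensen's inequality, $E[w^2/s]\ge E[\sigma^2/s]>1$, where infinite values are allowed. So the equation $E[w^2/(t_*+s)]=1$ has a unique root $t_*>0$. It follows that $t\to t_*$ and $\hat\beta\to\beta$. Likewise $m^{-1}\sum_iz_iw_i\to0$, which gives $\max_i|r_i-w_i|\to0$.

Weak convergence together with convergence of second moments implies $\max_iw_i^2=o(m)$. Also $S=O(m)$, $\mathrm{tr}\,\Omega=O(m)$ and $h=O(1/m)$. Hence $J=o(m)$, whereas $J_0$ is of order $m$. By (3.3), $a$ is bounded below by a negative power of $m$. Moreover, $\|f\|^2=O(m)$. Thus the last two conditions defining $\mathcal G_l$ hold eventually.

Put $\delta_*=t_*w/(t_*+s)$ and $\theta=\delta_*-E[v\mid w,s,n]$. For every test function $\psi$,
$$
\begin{aligned}
\frac1m\Delta(A^\psi)&\to E\Big[2(w-\delta_*)D\psi-2\frac{\partial\psi}{\partial w}+(D\psi)^2\Big]\\
&=E[(\theta-D\psi)^2]-E[\theta^2].
\end{aligned}\tag{A.9}
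$$
The equality uses $E[\partial\psi/\partial w]=E[(w-v)D\psi]$, which is (3.1) for one area.

*Step 4: the functions $D\psi$ are dense in $L^2$.* Fix $n$. The density of $(w,s)$ is $s^{n/2-1}P(w,s)$, where
$$
P(w,s)\propto E_{v,\sigma}\Big[\sigma^{-n-1}\exp\Big\{-\frac{(w-v)^2+ns}{2\sigma^2}\Big\}\Big].
$$
The function $P$ is positive, continuous and decreasing in $s$. Also
$$
D\psi=\frac2n\,s^{1-n/2}\frac{\partial}{\partial s}\big(s^{n/2-1}\psi\big).
$$
If a square integrable $G$ is orthogonal to every $D\psi$, then the distributional derivative of $GP$ with respect to $s$ vanishes. So $GP=G_0(w)$ almost everywhere for some function $G_0$, and
$$
E[G^2\mid n]=\int G_0(w)^2\int_0^\infty\frac{s^{n/2-1}}{P(w,s)}\,ds\,dw.
$$
The inner integral diverges, because $P$ is decreasing in $s$. Hence $G=0$. It follows that $\{D\psi:\psi\in\Psi\}$ is dense among the square integrable functions of $(w,s,n)$.

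*Step 5: the full gain is attained.* Let $\kappa$ be a rational number with $0<\kappa<E[\theta^2]$. By Step 4, there is an index $l$ with $\kappa_l=\kappa$ for which the limit in (A.9) is below $-\kappa$. By Step 3, every typical sequence eventually lies in $\mathcal G_l$.

We claim that $d_l\ge1$ eventually on every typical sequence. Otherwise, infinitely many terms could be moved out of $\mathcal G_l$ by a distance of at most one. The moved sequence would be typical by Step 2, which is a contradiction.

Since $\zeta(e^\lambda-1)\to\infty$, we have $F_l=1$ eventually. All the weight then lies on indices $j\preceq l$, so $\sum_j\chi_j\kappa_j\ge\kappa$. Apply Proposition 3.1, (A.8) and Fatou's lemma, and let $\kappa$ increase to $E[\theta^2]$. This gives
$$
\limsup\frac1m\Big\{E\|\hat\xi^*-\xi\|^2-E\|\hat\xi^{FH}-\xi\|^2\Big\}\le-E[\theta^2].\tag{A.10}
$$
If $E[\theta^2]=0$, the same inequality follows from (i).

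*Step 6: the risk of $\hat\xi^{FH}$.* By Step 3 and the strong law, $m^{-1}\|\hat\xi^{FH}-\xi\|^2\to E[(\delta_*-v)^2]$ almost surely.

For all data we have $Q(t)\le k$ and $t\le S/k$. Hence
$$
\|f\|^2\le\|e\|^2=S+\|He\|^2\le S+mh^2k\,\mathrm{tr}\,\Omega\le C\sum_i(w_i^2+s_i),
$$
where $C$ does not depend on $m$. The normalized losses are therefore uniformly integrable, and
$$
\frac1mE\|\hat\xi^{FH}-\xi\|^2\to E[(\delta_*-v)^2]=E[\theta^2]+E[\mathrm{Var}(v\mid w,s,n)].
$$
The last term is the limit of $m^{-1}E\|\xi^B-\xi\|^2$. Together with (A.10), this proves (ii). ∎
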